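# Large Sparse Teams of Dubins Vehicles Cover Best as a Flock

Claude

*Autonomous unpublished manuscript*

**Abstract—** A team of $m$ Dubins vehicles loiters over a convex planar region in order to reach a rare, uniformly distributed target in least expected time. The optimal behavior is usually described as territorial at low vehicle density and gregarious at high density. We ask whether the territorial phase survives when the team and the region grow at a fixed low density, and we show that it does not. For a region of fixed shape and every sufficiently small density, we determine the limit of the optimal cost as $m\to\infty$. It is the cost of a rigid, nearly equilateral lattice of vehicles flying straight along one of its rows. Under every asymptotically optimal policy, most vehicles fly in this formation most of the time. We also find the exact orders of the limiting penalties for imposing fixed territories or bounded home ranges. The density threshold in these results is not explicit.

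## I. INTRODUCTION

A fixed-wing aircraft on call cannot stop. A team of such aircraft must wait for its next task in a loitering pattern, and the pattern determines how quickly the team responds. When the aircraft are many turning radii apart, the obvious pattern gives each one a territory and lets it circle near the middle.

Enright, Savla and Frazzoli [1] formalized this problem for Dubins vehicles. They introduced the density $d_\rho=\rho^2m/A$, where $\rho$ is the turning radius and $A$ is the area to be covered. They proved that their territorial Median Circling policy is within $3.76\rho$ of optimal, so that its approximation ratio tends to one as $d_\rho\to0$. A gregarious policy is within a constant factor of optimal for large dense teams. Comparing the two policies, they placed a phase transition at $d_\rho\approx0.06$ for an infinite team. The same picture appears in [2], [3] and, for other vehicle models, in [4]. To our knowledge, the best low-density estimates for large teams still only place the optimal cost between $0.377\sqrt{A/m}$ and $0.377\sqrt{A/m}+3.76\rho$.

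A ratio close to one does not tell us how an optimal team behaves. We therefore ask: *at a small fixed density, does a large optimal team actually keep territories?*

This paper makes three contributions. Each holds for a convex region of fixed shape, for all sufficiently small $d_\rho$, and in the limit $m\to\infty$, with error bounds for finite $m$.

1) We identify the optimal cost with that of a lattice flock in straight flight. Its expansion begins $0.3772\sqrt{A/m}+0.9322\rho$.

2) We show that near-optimal policies must form such flocks locally. In a polygon, a typical vehicle of an optimal team nearly holds its heading over any distance small compared with $d_\rho\sqrt A$. At fixed density, this scale is proportional to the size of the whole region.

3) We show that fixed territories cost an extra $\Theta(\rho\,d_\rho^{1/6})$. Confining each vehicle to a disc of radius $R\ge\sqrt{A/m}$ costs an extra $\Theta(\rho^2/R)$.

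For $\rho=0$, the optimality of the triangular lattice is L. Fejes Tóth's moment theorem [5]. We use the convexity method of Gruber [6], which also underlies the crystallization theorems in [7], [8]. Stability of the moment theorem was studied in [9], [10]. Our cancellation of first-order terms is a discrete null-Lagrangian argument, as used for spring lattices in [11]. These works concern particles at rest. Here each vehicle has six preferred headings, and it is the motion that forces neighbors to choose the same one. No alignment rule is postulated, in contrast to flocking models such as [12].

Section II states the problem, and Section III studies a single cell. Section IV proves the lower bound, and Section V gives matching policies. Section VI draws the consequences for the phase transition, and Section VII concludes.

## II. NOTATION AND PROBLEM FORMULATION

Let $Q\subset\mathbb R^2$ be compact and convex, with area $A>0$. Vehicle $i\in\{1,\dots,m\}$ has configuration $g_i=(x_i,\theta_i)$ and obeys

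$$\dot x_i=v_i:=(\cos\theta_i,\sin\theta_i),\qquad|\dot\theta_i|\le1/\rho .$$

Let $L_i(q)$ be the length of its shortest admissible path to $q$, with free final heading, and let $r_i(q)=|q-x_i|$. A *policy* $P$ is a choice of $m$ trajectories. As in [1], vehicles may leave $Q$, and collisions are ignored. The costs are

$$W(g)=\frac1A\int_Q\min_iL_i\,dq,\qquad W_P=\limsup_{T\to\infty}\frac1T\int_0^TW(g(t))\,dt,\qquad W_{\rm opt}=\inf_PW_P .$$

We compare $W_{\rm opt}$ with two territorial optima.

- $W_{\rm terr}$ is the infimum cost when $Q$ is partitioned once and for all into measurable sets $Q_i$, and vehicle $i$ serves the targets in $Q_i$. Both the partition and the motion are optimized.
- $W_R$ is the infimum of $W_P$ when each vehicle must remain in some disc of radius $R$. Targets still go to the quickest vehicle.

**Units.** We take $\sqrt{A/m}$ as the unit of length, so that $A=m$ and $\rho=\sqrt{d_\rho}$. The shape of $Q$ is fixed, and $m\ge2$. Put

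$$\varepsilon_m=m^{-1/2}\ \text{ if $Q$ is a polygon},\qquad\varepsilon_m=m^{-1/2}\log m\ \text{ otherwise}.$$

**Standing assumption.** All results assume $0<\rho\le\rho_0$ for a sufficiently small $\rho_0$. The positive constants $\rho_0,c,C$ may depend on the shape of $Q$, but not on $m$, $\rho$ or the policy.

For a quantity $X_i(t)$ attached to the vehicles, write

$$\langle X\rangle=\limsup_{T\to\infty}\frac1{mT}\int_0^T\sum_iX_i(t)\,dt .$$

The triangular lattice of unit density has spacing $l_0=(2/\sqrt3)^{1/2}\approx1.075$. Its Voronoi cell $\mathcal H$ is a regular hexagon, which we orient with two sides perpendicular to the $x$-axis. Put $h=\int_{\mathcal H}|q|\,dq\approx0.3772$.

A *lattice flock* has a vehicle at every point of a lattice, all with the same heading. Its cost is the spatial mean of $\min_iL_i$. Let $w(\rho,l)$ be this cost for heading $(1,0)$ and the lattice generated by $(l,0)$ and $(l/2,1/l)$. Define

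$$w=w(\rho)=\min_{1\le l\le6/5}w(\rho,l).\tag{1}$$

## III. THE DUBINS DISTANCE AND THE COST OF A CELL

We first record how the travel time $L$ depends on the range $r$ and the bearing $\varphi\in[-\pi,\pi]$ of the target. Let $f(\varphi)=|\varphi|-\sin|\varphi|$, extended $2\pi$-periodically.

**Lemma 3.1:** One has $r\le L\le r+C\rho$. For $r\ge4\rho$, one has $L=r+\rho\,b(\rho/r,\varphi)$. The function $b$ is smooth on $[0,\frac14]\times[0,\pi]$, even in $\varphi$, and $C^2$ across $\varphi=0$, and it satisfies $b(0,\varphi)=f(\varphi)$.

*Proof:* The upper bound follows from [1, Lemma 3.1]. For a target outside both turning discs, the shortest path is a minimum-radius turn toward the target followed by a segment [13]. For $\varphi\ge0$ and $s=\sqrt{1-2u\sin\varphi}$, the length of this path gives

$$b(u,\varphi)=\varphi-\frac{2\sin\varphi}{1+s}+\arctan\frac us-\arctan\frac{u\cos\varphi}{1-u\sin\varphi}.$$

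Since $\partial_\varphi b(u,0)=0$, the even extension is $C^2$. ∎

In particular, for any set $V$ within distance 1 of the vehicle,

$$\int_VL=\int_V\big(r+\rho f(\varphi)\big)+O(\rho^2).\tag{2}$$

The next lemma shows that a vehicle in a hexagonal cell prefers to face a side.

**Lemma 3.2:** The function $F(\zeta)=\int_{\mathcal H}f(\arg q-\zeta)\,dq$ satisfies $F(\zeta)\ge F(0)+c\zeta^2$ for $|\zeta|\le\pi/5$, and

$$F(0)=\frac\pi2-\frac{\ln3}2-\frac23+\frac1{\sqrt3}\approx0.9322 .$$

*Proof:* We have $f(\varphi)+f(\varphi+\pi)=\pi-2|\sin\varphi|$. Hence $F=\pi/2-G$, where $G(\zeta)=\int_{\mathcal H}|\sin(\arg q-\zeta)|\,dq$ is even and $\pi/3$-periodic. In polar coordinates, the distributional identity $|\sin|''+|\sin|=2\delta_0+2\delta_\pi$ gives $G''+G=\sec^2\zeta/\sqrt3$ on $[0,\pi/6]$. The derivative $G'$ vanishes at both ends.

Writing $\tan\zeta=\sinh y$, the solution is

$$\sqrt3\,G=y\sin\zeta-1+B_0\cos\zeta,\qquad B_0=\tfrac{\sqrt3}2\ln3+\tfrac2{\sqrt3}>2 .$$

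Thus $\sqrt3\,G'/\sin\zeta=y/\sinh y+\cosh y-B_0$. The $y$-derivative of the right side is $\cosh y\,(\sinh y\cosh y-y)/\sinh^2y>0$. The right side therefore increases from $2-B_0<0$ to zero. So $F''(0)>0$, and $F'>0$ on $(0,\pi/6)$. Symmetry and periodicity complete the proof. ∎

We next need a quadratically stable form of the moment inequality. For a convex polygon $V$ with $n(V)$ sides and the origin in its interior, put

$$\tau(V)=\int_V|q|\,dq-h-\mu(|V|-1)+\nu\,(n(V)-6).\tag{3}$$

**Lemma 3.3:** There are constants $\mu,\nu>0$ with the following properties.

(a) $\tau(V)\ge0$ and $\tau(V)\ge|V|-C$.

(b) If $\tau(V)$ is small enough, then $V$ is a hexagon. The mirror images of the origin in its sides lie within $C\sqrt{\tau(V)}$ of the vertices of a regular hexagon of circumradius $l_0$ centered at the origin.

(c) The value $\tau(\emptyset):=\mu-h-6\nu$, given by (3) with $n=0$, is positive.

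*Proof:* Cut $V$ into triangles with apex at the origin. Describe such a triangle by its apex angle $2\beta$ and the adjacent side lengths $p\,e^{\pm t}\sec\beta$. Its area is $p^2\tan\beta$. Let $J(\beta,p,t)$ be the integral of $|q|-\mu$ over it.

The point with barycentric weights $x,y$ on the two base vertices has norm

$$p\sec\beta\,\sqrt{2xy\,\big[\cosh(2t+\ln(x/y))+\cos2\beta\big]} .$$

For $|k|<1$, the second derivative of $\sqrt{\cosh s+k}$ has the sign of $(\cosh s+k)^2+1-k^2>0$. So $\partial_t^2J>0$, and $J$ is even in $t$ by symmetry.

With $I=\int_0^\beta\sec^3$, we have $J(\beta,p,0)=\frac23p^3I-\mu p^2\tan\beta$. This has a unique, nondegenerate minimum at $p_\beta=\mu\tan\beta/I$. The minimum value is $-\mu^3k(\beta)/3$, where $k(\beta)=\tan^3\beta/I^2$.

Writing $\tan\beta=\sinh u$, we compute

$$k'=3Y^2-2Y^3,\qquad Y=\frac{\tan\beta\sec\beta}I=\frac2{1+2u/\sinh2u}.$$

Since $Y>1$ and $Y'>0$, we get $k''=6Y(1-Y)Y'<0$.

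Choose $\mu$ so that $p_{\pi/6}=l_0/2$, and let $\nu+\nu'\beta$ be the tangent line of $\mu^3k/3$ at $\pi/6$. Then $\nu>0$ because $k(0+)=0$, and $\nu'>0$ because $Y(\pi/6)=2/(1+\frac34\ln3)<\frac32$.

Now $J+\nu+\nu'\beta$ is the sum of three nonnegative deficits, in $\beta$, $p$ and $t$. It vanishes only at the equilateral triangle of area $1/6$. If it is small, then $\beta$, $p$ and $t$ are successively forced close to their values at that triangle, where the minimum is nondegenerate.

Summing over the triangles gives $\int_V(|q|-\mu)+\nu n(V)+\pi\nu'$. This vanishes for $\mathcal H$, so it equals $\tau(V)$, and $\tau(\emptyset)=\pi\nu'$. This proves (b), (c) and $\tau\ge0$. Finally, $\int_V(|q|-\mu-1)\ge-C$ gives the rest of (a). ∎

We now allow a vehicle to trade targets with its neighbors. A *wheel* consists of seven vehicles labeled $0,\dots,6$, with the labels $1,\dots,6$ read cyclically. Use the frame in which vehicle 0 is at the origin and vehicle 1 is on the positive $x$-axis. The state of the wheel is $z=(\xi,\alpha)\in\mathbb R^{11}\times\mathbb R^7$, which lists the positions $\xi_1,\dots,\xi_6$ and the headings $\alpha_0,\dots,\alpha_6$. Norms of states are maxima over these entries.

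Let $z^0=(\xi^0,0)$, where $\xi^0_a$ has length $l_0$ and argument $(a-1)\pi/3$. Let $\mathcal B=\{|z-z^0|\le4\eta\}$, where $\eta$ is a small absolute constant. Write $V=V(\xi)$ for the Euclidean Voronoi cell of vehicle 0.

For any set of vehicles, let $i(q)$ be the one nearest to $q$ in Euclidean distance, and put

$$K(q)=L_{i(q)}(q)-\min_jL_j(q),\qquad\chi_i(q)=\frac{\chi(r_i(q))}{\sum_j\chi(r_j(q))}.$$

Here $\chi$ is a fixed smooth function that is constant near 0, positive on $[0,0.7)$ and zero beyond. We set $\chi_i=0$ where $r_i\ge0.7$. The function $K$ is the time saved by trading targets, and $0\le K\le C\rho$. The cost of a wheel is

$$\mathcal E(z)=\int_VL_0-\int\chi_0K .$$

If $z\in\mathcal B$ comes from a lattice flock, then $\int\chi_0K=\int_VK$ by periodicity. The cost of that flock is then $\mathcal E(z)/|V|$.

**Lemma 3.4:** For small $\eta$, on $\mathcal B$ we have

$$\mathcal E(z)=\int_V|q|\,dq+\rho\int_Vf(\arg q-\alpha_0)\,dq+\mathcal R(z),\qquad\|\mathcal R\|_{C^2(\mathcal B)}\le C\rho^2,\tag{4}$$

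and both integrals are smooth in $z$.

*Proof:* Consider first $\int_VL_0$. The disc $|q|\le1/4$ contributes an amount independent of $z$, to which (2) applies. Cut the rest of $V$ along the longitudinal axis of vehicle 0. This axis crosses two sides transversally, away from the vertices, so the two pieces depend smoothly on $z$. Lemma 3.1 then gives (4) for $\int_VL_0$.

It remains to show that $\int\chi_0K=O(\rho^2)$ in $C^2$. In the disc $|q|\le0.7$, the function $K$ vanishes at distance more than $C\rho$ from the Voronoi edges. Within this disc, the vehicles' axes meet the edges only near the two points $(\pm l_0/2,0)$. Using fixed smooth cutoffs, replace $\chi_0$ near the edges by a sum of three weights. One is supported near the edges and away from all axes. The other two are supported within $1/10$ of the two points.

On the support of the first weight $\tilde\chi$, every $L_a$ is smooth in $(\rho,z,q)$ up to $\rho=0$. At $\rho=0$ the edges are regular level sets, and exactly three meet transversally at each vertex. By the implicit function theorem, the regions $D_a=\{L_a=\min_jL_j\}$ are there bounded by arcs that depend smoothly on $(\rho,z)$. Hence

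$$\int\tilde\chi K=\sum_a\Big(\int_{V_a}\tilde\chi L_a-\int_{D_a}\tilde\chi L_a\Big)$$

is smooth in $(\rho,z)$, where the $V_a$ are the Euclidean cells. It is also $O(\rho^2)$, so it equals $\rho^2$ times a smooth function.

For each of the other two weights $\tilde\chi$, only two vehicles matter, one behind the other. Use coordinates $(X,Y)$ attached to the front vehicle, with the $X$-axis along its heading. For fixed $Y\ne0$, its function $b_{\rm front}$ is independent of $z$ and smooth in $X$, with uniform bounds. The function $b_{\rm rear}$ is uniformly $C^2$, since its bearing is near zero.

Write $r_{\rm rear}-r_{\rm front}=(X-X_0)\,a_0$, where $X_0(z,Y)$ and $a_0(z,X,Y)\ge c$ are smooth. Substitute $X=X_0+\rho n$, and set

$$\Psi=(L_{\rm rear}-L_{\rm front})/\rho=na_0+b_{\rm rear}-b_{\rm front}.$$

On the relevant range $|n|\le C$, the function $\Psi$ is uniformly $C^2$ in $(z,n)$, and $\partial_n\Psi=a_0+O(\rho)\ge c$. Its unique zero $n_*(z,Y)$ is therefore uniformly $C^2$ in $z$. For either sign of $n_*$,

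$$\int\tilde\chi K=\rho^2\int dY\int_{n_*}^0\tilde\chi\,\Psi\,dn,$$

which has the required bound. ∎

By Lemmas 3.2 and 3.3, we may fix $\eta$ so small that on $\mathcal B$

$$D^2_\xi\,\tau(V(\xi))\ge c\,\mathrm{Id},\qquad\partial^2_{\alpha_0}\int_Vf(\arg q-\alpha_0)\,dq\ge c .\tag{5}$$

Let $l_*$ be a minimizer in (1), and let $z^*=(\xi^*,0)$ be the wheel of the corresponding flock.

**Lemma 3.5:** One has $|\xi^*-\xi^0|\le C\rho$ and

$$w(\rho)=h+F(0)\rho+O(\rho^2).\tag{6}$$

*Proof:* The lattices in (1) have hexagonal cells $V$ of unit area, so $w(\rho,l)\ge h+\tau(V)$. Also $w(\rho,l_0)\le h+C\rho$. By Lemma 3.3(b), only $|l-l_0|\le C\sqrt\rho$ can compete, and there (4) applies. At the minimizer, (4) gives $d\tau/dl=O(\rho)$. Since $\tau$ has a nondegenerate minimum at $l_0$, we get $l_*-l_0=O(\rho)$. Substitution in (4) gives (6). ∎

## IV. LOWER BOUNDS

Call a member of a point set *hexagonal* if exactly six others lie within distance $3/2$ of it, and these lie within $\eta$ of the respective vertices of a regular hexagon of circumradius $l_0$ centered at it. Let $\delta\le\eta$ be the least such tolerance. We use two elementary facts repeatedly.

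- No other point lies within distance 1 of a hexagonal point. In particular, any point is a neighbor of boundedly many hexagonal points.
- Every location within $3/2$ of a hexagonal point is within $0.9$ of that point or of one of its six neighbors.

Vehicle $i$ is *regular* if it is hexagonal in the team and the disc of radius 2 about it lies in $Q$. Its *leader* is the neighbor of smallest absolute bearing, with ties broken by a fixed rule. Label its neighbors $i_1,\dots,i_6$ counterclockwise, starting at the leader. This defines a wheel state $z_i=(\xi_i,\alpha_i)$. We write $\zeta_i=\alpha_{i,0}$, so that $|\zeta_i|\le\pi/5$.

A regular vehicle is *ordered* if all seven headings in its wheel satisfy $|\alpha_{i,a}|\le\eta$. In that case $z_i\in\mathcal B$.

Let $\mathcal G$ and $\mathcal O$ be the sets of regular and ordered vehicles. Put $B=m-|\mathcal G|$ and $N=m-|\mathcal O|$. Define

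$$U_i=|\xi_i-\xi^*|^2+\rho\zeta_i^2\quad(i\in\mathcal G),\qquad U_i=1\quad(i\notin\mathcal G),\qquad\mathcal U=\sum_iU_i .$$

For regular vehicles, $\delta_i\le|\xi_i-\xi^0|\le3\delta_i$. So $\delta_i^2$ and $|\xi_i-\xi^*|^2$ are comparable up to an additive $C\rho^2$.

Suppose that $i$ is ordered and its neighbor $j=i_a$ is regular. Their hexagons and headings are then nearly parallel, so

$$j_{a+3}=i,\qquad j_{a+2}=i_{a+1}.\tag{7}$$

Computing the angle from $x_i-x_j$ to $v_j$ in both wheels gives $|\alpha_{i,a}|\le|\zeta_j|+C|\xi_i-\xi^*|+C|\xi_j-\xi^*|$. If instead $j$ is not regular, then $U_j=1$. In all cases,

$$\rho\,|z_i-z^*|^2\le C\sum_{j\in{\rm wheel}(i)}U_j\qquad(i\in\mathcal O).\tag{8}$$

We begin with the Euclidean part of the cost. Let $V_i$ be the Voronoi cell of $x_i$, let $\tau_i=\tau(V_i-x_i)$, and let $A_0$ be the area of $Q\setminus\bigcup_{i\in\mathcal G}V_i$.

**Lemma 4.1:** Every configuration satisfies

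$$\int_Q\min_ir_i\ge hm+\sum_{i\in\mathcal G}\tau_i+c(B+A_0)-C\sqrt m .$$

*Proof:* Let $\Lambda$ be the triangular lattice of unit density. Place $Q$ and all the vehicles well inside a period cell of $n\Lambda$, for a large integer $n$. Add the points of $\Lambda$ that lie in this cell outside $Q$, and work on the resulting torus. If several points coincide, give the Voronoi cell to one of them and the empty cell to the others. The cells of regular vehicles are unchanged.

There are $n^2+O(\sqrt m)$ points, and the total area is $n^2$. By Euler's formula, the cells have at most six sides on average. The distance to the nearest point integrates to at most $h(n^2-m)+C\sqrt m$ outside $Q$. Summing (3) gives

$$\sum_{i\in\mathcal G}\tau_i+Z\le\int_Q\min_ir_i-hm+C\sqrt m,$$

where $Z$ is the sum of $\tau$ over all the other points. It suffices to prove $B+A_0\le CZ+C\sqrt m$.

Fix a small $c_1>0$. Suppose that a non-hexagonal point of the enlarged set has $\tau<c_1$. By Lemma 3.3(b), its six Voronoi neighbors are correctly placed, so some further point $k$ lies within distance $3/2$. This $k$ is within $0.9$ of one of the seven. Hence $k$ is not hexagonal, and its cell is empty or has a side within $0.45$ of it. In both cases $\tau_k\ge c_1$.

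Points with $\tau<c_1$ are 1-separated, so each $k$ arises boundedly often. There are thus at most $CZ$ non-hexagonal points. By Lemma 3.3(a), their cells have total area at most $CZ$.

Finally, consider a hexagonal point outside $\mathcal G$ that is a vehicle or whose cell meets $Q$. It lies within distance 2 of $\partial Q$. Indeed, a vehicle deeper inside would be regular, and one farther outside has an added point within distance 1. There are $O(\sqrt m)$ such points, and their cells have bounded area. ∎

Next we compare the ordered vehicles with the flock $z^*$. The comparison must be exact, because an error of order $\rho^2$ per ordered vehicle would hide the effects we seek.

**Lemma 4.2:** There is $\lambda=O(\rho)$, depending only on $\rho$, such that $\Phi=\mathcal E-(\mu+\lambda)(|V|-1)$ satisfies

$$\sum_{i\in\mathcal O}(\Phi(z_i)-w)\ge c\sum_{i\in\mathcal O}U_i-C\rho\,\mathcal U-C\rho^2N .$$

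*Proof:* By (3) and (4),

$$\Phi=h+\tau(V)+\rho\int_Vf(\arg q-\alpha_0)\,dq-\lambda(|V|-1)+\mathcal R,\qquad\Phi(z^*)=w .\tag{9}$$

*Step 1: choice of $\lambda$.* The wheels of lattice flocks lie in the four-dimensional linear space

$$\mathcal L=\{\xi_{a+3}=-\xi_a,\ \ \xi_2=\xi_1+\xi_3,\ \ \alpha_a=\alpha_0\ \text{ for all }a\}.$$

Reflection in the $x$-axis, with relabeling, acts linearly on $\mathcal L$. It fixes $z^*$ and preserves $\mathcal E$ and $|V|$. The derivatives of these two functions at $z^*$ therefore vanish in the odd directions.

The even subspace is two-dimensional, and within it $z^*$ minimizes $\mathcal E$ locally subject to $|V|=1$. So there is a Lagrange multiplier $\lambda$ for which $D\Phi(z^*)$ vanishes on all of $\mathcal L$. By (9) and Lemma 3.5, $\lambda=O(\rho)$ and $D\Phi(z^*)=O(\rho)$.

*Step 2: removal of the linear term.* Let $\Gamma(z)\in\mathbb R^{18}$ have the following components, for $a=1,\dots,6$:

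$$|\xi_a|-|\xi_{a+3}|,\qquad|\xi_{a+1}-\xi_a|-|\xi_{a+2}|,\qquad[\alpha_a-\arg(-\xi_a)]-[\alpha_0-\arg\xi_{a+3}].\tag{10}$$

Both arguments in the last expression use the same local branch. Then $\Gamma$ vanishes on $\mathcal L$.

At each point of $\mathcal L\cap\mathcal B$, the kernel of $D\Gamma$ is exactly $\mathcal L$. To see this, note that a kernel vector changes the lengths of parallel bonds equally, among the six spokes and the six rim bonds. After subtracting an element of $\mathcal L$, it preserves all twelve lengths to first order. The triangulated wheel is infinitesimally rigid, so the positions do not move in our frame. The last components of (10) then make all heading changes equal.

It follows that $D\Phi(z^*)=\kappa\cdot D\Gamma(z^*)$ for some $\kappa$. By constant rank and compactness, we may take $|\kappa|\le C\rho$. For $a\ge1$, the variable $\alpha_a$ occurs in only one component of (10), and it enters (9) only through $\mathcal R$. So the six coefficients of the angular components are $O(\rho^2)$.

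The function $\Phi-\kappa\cdot\Gamma$ is critical at $z^*$. The Hessian of $\kappa\cdot\Gamma$ is $O(\rho)$ and involves positions only. The mixed derivatives of (9) in $\xi$ and $\alpha_0$ are $O(\rho)$. Taylor's formula and (5) give, on $\mathcal B$,

$$\Phi(z)-w\ge\kappa\cdot\Gamma(z)+c\big(|\xi-\xi^*|^2+\rho\alpha_0^2\big)-C\rho^2|\alpha|^2 .\tag{11}$$

*Step 3: summation.* Each component of (10) is written as a difference $X(z)-Y(z)$, with $X(z^*)=Y(z^*)$. By (7), $X(z_i)=Y(z_{i_a})$ whenever $i$ and $i_a$ are both ordered. Moreover, $i\mapsto i_a$ is a bijection from $\{i\in\mathcal O:i_a\in\mathcal O\}$ onto $\{j\in\mathcal O:j_{a+3}\in\mathcal O\}$.

Subtract the common value at $z^*$ from $X$ and $Y$. All terms of $\sum_{\mathcal O}\kappa\cdot\Gamma(z_i)$ then cancel, except some belonging to the at most $CN$ ordered vehicles with a non-ordered neighbor. Each such vehicle contributes at most

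$$C\rho|\xi_i-\xi^*|+C\rho^2\le\tfrac c2|\xi_i-\xi^*|^2+C'\rho^2$$

in absolute value. Now sum (11), and bound its last term by (8). ∎

**Lemma 4.3:** Every configuration satisfies

$$m\,W(g)\ge mw+c\,\mathcal U-C\rho^2N-C\sqrt m .$$

*Proof:* Since $\min_iL_i\ge\min_ir_i$ everywhere,

$$mW(g)\ge\int_Q\min_ir_i+\sum_{i\in\mathcal G}\int_{V_i}(L_i-r_i-K).$$

For regular $i$ we have $\int_{V_i}K\le C\rho^2$, and the weights $\chi_j$ of the members of its wheel sum to one on $V_i$. Therefore

$$\sum_{i\in\mathcal G}\int_{V_i}K\le\sum_{j\in\mathcal O}\int\chi_jK+C\rho^2N .$$

Put $\Phi_i=\Phi(z_i)$ for ordered $i$. For $i\in\mathcal G\setminus\mathcal O$, put

$$\Phi_i=h+\tau_i+\int_{V_i}(L_i-r_i)-\lambda(|V_i|-1).$$

Since $\sum_{\mathcal G}(|V_i|-1)=B-A_0$, Lemma 4.1 yields

$$mW(g)-mw\ge\sum_{\mathcal G}(\Phi_i-w)+c(B+A_0)+\lambda(B-A_0)-(w-h)B-C\rho^2N-C\sqrt m .$$

As $\lambda$ and $w-h$ are $O(\rho)$, the terms in $B$ and $A_0$ total at least $cB/2$. For $i\in\mathcal G\setminus\mathcal O$, equations (2) and (6), with Lemmas 3.2 and 3.3, give

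$$\Phi_i-w\ge c\delta_i^2+c\rho\zeta_i^2-C\rho\delta_i-C\rho^2\ge c'U_i-C'\rho^2 .$$

Apply Lemma 4.2 to the ordered vehicles, and absorb $C\rho\,\mathcal U$ by taking $\rho_0$ small. ∎

Lemma 4.3 leaves open a gain of order $\rho^2$ for each non-ordered vehicle. For instance, neighbors might profit from facing different sides of their cells. The dynamics make such a gain unsustainable, because those neighbors must soon either turn or distort the lattice. From now on, let

$$\sigma=\rho^{2/3}.$$

**Lemma 4.4:** Under any policy and at any time $t$,

$$N(t)\le C\rho^{-1}\mathcal U(t)+C\rho^{-2}\int_t^{t+\sigma}\mathcal U(t')\,dt' .$$

*Proof:* First consider the perfect wheel $\xi^0$, with headings that are multiples of $\pi/3$ and are not all equal. Some bond length must then have a nonzero rate of change. Otherwise the velocities would form an infinitesimal rigid motion $v_a=v_0+\omega(\xi^0_a)^\perp$. The equalities $|v_1|=|v_4|=|v_0|=1$ would force $\omega=0$, and the headings would agree.

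There are finitely many such choices of headings, so some rate is at least an absolute constant $2c_2>0$ in magnitude. Fix constants $\eta_2\ll\min(c_2,1)$ and $\eta_1\ll\min(\eta,\eta_2)$.

Let $i$ be non-ordered at time $t$. If it is not regular, then $U_i=1$. Suppose next that some member $j$ of its wheel is not regular, or has $\delta_j\ge\eta_1$ or $|\zeta_j|\ge\eta_1$. Then $U_j\ge c\rho$. These cases account for at most $C\rho^{-1}\mathcal U(t)$ vehicles.

In the remaining case, all seven headings are within $O(\eta_1)$ of multiples of $\pi/3$ in the frame of $i$. Since $i$ is not ordered, these multiples are not all equal. During $[t,t+\sigma]$ each vehicle moves by at most $\sigma$. So, whenever one of the seven is regular, it has its original neighbors. There are two possibilities.

*No heading changes by as much as $\eta_2$.* Then one bond length $\ell(t')$ changes monotonically, at rate at least $c_2$, throughout the interval. Whether or not $i$ stays regular, $U_i\ge c(\ell-l_0)^2-C\rho^2$. Hence

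$$\int_t^{t+\sigma}U_i\ge c\sigma^3-C\rho^2\sigma\ge c'\rho^2 .$$

*Some heading $\theta_j$ changes by $\eta_2$.* Then its change lies between $\eta_2/2$ and $\eta_2$ in magnitude for a time at least $\eta_2\rho/2$. During that time, either $j$ is not regular or $|\zeta_j|\ge\eta_2/4$. Hence $\int_t^{t+\sigma}U_j\ge c\rho^2$.

Each $j$ belongs to boundedly many wheels at time $t$. Summing over $i$ proves the lemma. ∎

**Theorem 4.5:** For $\rho\le\rho_0$, every policy satisfies

$$W_P\ge w(\rho)+c\langle U\rangle-\frac C{\sqrt m},\qquad\langle\mathbf 1_{\text{not ordered}}\rangle\le C\rho^{-4/3}\langle U\rangle .$$

*Proof:* Integrate Lemma 4.4 over $[0,T]$. Since $\mathcal U$ is bounded,

$$\int_0^TN\le C\rho^{-4/3}\int_0^T\mathcal U+o(T).$$

This gives the second inequality. Now integrate Lemma 4.3. Its term $C\rho^2N$ contributes at most $C\rho^{2/3}\int_0^T\mathcal U+o(T)$, which is absorbed for small $\rho_0$. Divide by $mT$ and take upper limits. ∎

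## V. ALGORITHMS AND UPPER BOUNDS

A single flock in straight flight soon leaves $Q$. Our first policy recirculates the vehicles and confines all turning to the neighborhood of a few lines. Its streamlines follow the flux-closure patterns known from thin magnetic films [14].

### The Flock Circulation (FC) Policy

Choose triangles in $Q$ with disjoint interiors. If $Q$ is a polygon, use a fixed triangulation.

Otherwise, inscribe polygons with $2,4,8,\dots$ vertices equally spaced along $\partial Q$, until the spacing is at most 1. Each doubling adds triangles whose total perimeter is at most twice that of $Q$. The part of $Q$ left over lies within distance 1 of $\partial Q$. In both cases, the triangles $S$ satisfy

$$\sum_S(1+\operatorname{Per}S)\le Cm\varepsilon_m .$$

Dilate the optimal lattice by $s=1+C_1\varepsilon_m$. Its spacing along a row is then $l=sl_*$, and its rows are $l'=s/l_*$ apart.

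The segments from the vertices to the incenter divide each triangle $S$ into three sectors, one for each side. Fill each sector with a copy of the flock that flies parallel to that side, counterclockwise around $S$. Place its rows at distances $l',2l',\dots$ from the side. The $k$-th rows of the three sectors form the boundary of the inner parallel triangle $S_k$ at distance $kl'$.

At a corner of $S_k$, each vehicle flies a loop that returns to the corner with the heading of the next side. Such a loop exists with length $O(\rho)$. Inserting a circle lengthens it by any chosen amount of at least $2\pi\rho$. Both lattices pass the corner with period $l$. One fixed loop of length $O(1)$ therefore delivers every arriving vehicle to a point of the next lattice.

Finally, station circling vehicles at unit spacing along $\partial Q$ and along all sector boundaries. Any spare vehicles circle anywhere.

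**Theorem 5.1:** For $\rho\le\rho_0$,

$$w(\rho)-\frac C{\sqrt m}\le W_{\rm opt}\le w(\rho)+C\varepsilon_m .$$

For a suitable $C_1$ and all large $m$, the FC policy satisfies the upper bound.

*Proof:* The lower bound is Theorem 4.5. The upper bound is trivial for bounded $m$.

The circuit around $S_k$ uses at most $(\operatorname{Per}S_k+C)/l$ vehicles. The perimeters of the inner parallel triangles decrease with the distance, so $l'\sum_{k\ge1}\operatorname{Per}S_k\le|S|$. The policy thus needs at most $m/s^2+Cm\varepsilon_m$ vehicles. This is at most $m$ for a suitable $C_1$ and large $m$.

By Lemma 3.4, the dilated flock has cost at most $w+C\varepsilon_m$. At distance more than 2 from a sector's boundary, the response time is at most that of the infinite flock. The latter is a bounded periodic function. Its integral over the sector differs from its mean times the area by $O(1+\operatorname{Per}S)$.

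The remaining points have total area $O(m\varepsilon_m)$, and the circling vehicles reach them in time $O(1)$. So $W(g(t))\le w+C\varepsilon_m$ at all times. ∎

**Remark 5.2:** In the original units, (6) and Theorem 5.1 give, for small $d_\rho$,

$$W_{\rm opt}=h\sqrt{\frac Am}+\Big(\frac\pi2-\frac{\ln3}2-\frac23+\frac1{\sqrt3}\Big)\rho+O\Big((d_\rho+\varepsilon_m)\sqrt{\frac Am}\Big).$$

### The Racetrack Policies

A *racetrack of length $\ell$* consists of two segments of length $\ell$, parallel to the $x$-axis, joined by semicircles of radius $\rho$. A vehicle on it spends a fraction $O(\rho/\ell)$ of its time turning. We let the vehicles fly identical racetracks in step, centered at the points of a lattice.

**Theorem 5.3:** For $\rho\le\rho_0$ and $R\ge1$,

$$W_{\rm terr}\le w+C\rho^{4/3}+\frac C{\sqrt m},\qquad W_R\le w+\frac{C\rho^2}R+\frac{CR}{\sqrt m}.$$

*Proof:* We may assume that $m$ is large. For the first bound, dilate the triangular lattice by $1+C/\sqrt m$, so that at most $m$ of its hexagons meet $Q$. Use their intersections with $Q$ as territories, and take $\ell=\sigma$.

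Consider a vehicle with heading $\theta$, displaced by $O(\sigma)$ from the center of $\mathcal H$. By (2) and the central symmetry of $\mathcal H$, its cost on $\mathcal H$ is $h+\rho F(\theta)+O(\sigma^2)$. On the segments, $F(\theta)=F(0)$. The average is therefore $h+\rho F(0)+O(\sigma^2+\rho^2/\sigma)$, which equals $w+O(\rho^{4/3})$ by (6). The dilation adds $O(m^{-1/2})$.

For the second bound, first let $R\le c\sqrt m$. Dilate the optimal lattice by $1+CR/\sqrt m$, so that at most $m$ of its points lie within $R+2$ of $Q$. Use these points as centers, and take $\ell=R$. On the segments, the team looks from $Q$ like the infinite flock, and its cost is $w+O(R/\sqrt m)$. During the turns the cost is larger by at most $C\rho$, which adds $C\rho^2/R$ on average. For $R>c\sqrt m$, the bound follows from $W_R\le W_1\le C$. ∎

## VI. THE ABSENCE OF A TERRITORIAL PHASE

We now show that near-optimal policies must flock. For a policy $P$, put

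$$\Delta=W_P-W_{\rm opt}+\varepsilon_m .$$

Let $M_i=|z_i-z^*|^2$ if vehicle $i$ is ordered, and $M_i=1$ otherwise. Thus $M_i$ is small only when the vehicle and its six neighbors have nearly the positions and the common heading of the optimal flock.

Let $E_i^T(t)=0$ if vehicle $i$ is ordered throughout $[t,t+T]$, and $E_i^T(t)=1$ otherwise.

**Theorem 6.1:** For $\rho\le\rho_0$, every policy satisfies

$$\langle M\rangle\le C\Delta\,\rho^{-4/3},\tag{12}$$

and, for every $T\ge\rho^{2/3}$,

$$\langle E^T\rangle+\big\langle|v_i(t+T)-v_i(t)|^2\big\rangle\le C\Delta\,T/\rho^2 .\tag{13}$$

*Proof:* Theorems 4.5 and 5.1 give $\langle U\rangle\le C\Delta$. Then (12) follows from (8) and the second inequality of Theorem 4.5.

To prove (13), discard the pairs $(i,t)$ with $M_i(t)>\eta^2/16$. Discard also the ordered vehicles within $T+3$ of $\partial Q$. The discarded fraction is at most

$$C\Delta\rho^{-4/3}+C(T+3)/\sqrt m\le C\Delta T/\rho^2 .$$

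For a remaining pair, follow the seven vehicles of the wheel with their labels fixed, and let $z$ be their state. Let $t_1\in[t,t+T]$ be the first time, if any, at which $|z-z^*|=\eta/2$ or an eighth vehicle comes within $3/2$ of $x_i$. Before $t_1$, vehicle $i$ is ordered and $z_i=z$.

In the first event, note that $z$ moves at speed at most $C/\rho$. So $|z-z^*|\ge\eta/4$ for a time $c\rho$ before $t_1$, and (8) applies during that time. In the second event, the newcomer is within $0.9$ of a member $j$ of the wheel, so $U_j=1$ throughout $[t_1,t_1+\sigma]$. In either event,

$$\int_t^{t+2T}\sum_{j\in{\rm wheel}(i)}U_j\ge c\rho^2 .$$

At most $C\rho^{-2}\int_t^{t+2T}\mathcal U$ vehicles therefore have such a time $t_1$. Averaging over $t$ bounds $\langle E^T\rangle$.

Suppose now that there is no such time. Let $\psi$ be the argument of $x_{i_2}-x_{i_6}$, and let $n=(\sin\psi,-\cos\psi)$. In the state $z^*$, the vector $n$ is exactly the common heading. All seven headings therefore make an angle $O(|z-z^*|)$ with $n$. Since the speeds equal one, $n\cdot v_j=1-O(|z-z^*|^2)$ for each of the seven, and so

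$$|\dot\psi|=\frac{|n\cdot(v_{i_2}-v_{i_6})|}{|x_{i_2}-x_{i_6}|}\le C|z-z^*|^2 .$$

Using $|n(t+T)-n(t)|^2\le2|\psi(t+T)-\psi(t)|$, we obtain

$$|v_i(t+T)-v_i(t)|^2\le CM_i(t)+CM_i(t+T)+C\int_t^{t+T}|z-z^*|^2 .$$

By (8) and (12), the right side contributes at most $C\Delta(\rho^{-4/3}+T/\rho)$ to the average. The excluded pairs contribute at most four times their fraction. This proves (13). ∎

**Remark 6.2:** Fix $\rho\le\rho_0$, and take policies with $W_P-W_{\rm opt}\to0$ as $m\to\infty$. Then $\langle M\rangle\to0$, and a typical vehicle holds its heading over arbitrarily many lattice spacings.

In a polygon, suppose that $W_P-W_{\rm opt}=O(m^{-1/2})$. Neighbors then align as soon as $d_\rho\gg m^{-3/4}$. Once $d_\rho\gg m^{-1/2}$, vehicles also fly straight across many cells, over any number that is $o(d_\rho\sqrt m)$. In the original units this distance is $o(d_\rho\sqrt A)$.

Finally, we determine the price of each kind of territoriality.

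**Theorem 6.3:** For $\rho\le\rho_0$ and $R\ge1$,

$$c\rho^{4/3}-\varepsilon_m\le W_{\rm terr}-W_{\rm opt}\le C\rho^{4/3}+\frac C{\sqrt m},$$

$$\frac{c\rho^2}R-\varepsilon_m\le W_R-W_{\rm opt}\le\frac{C\rho^2}R+\frac{CR}{\sqrt m}.$$

*Proof:* The upper bounds follow from Theorems 5.1 and 5.3.

Suppose that every vehicle stays in a disc of radius $R$. Then $\big|\int_R^{5R}v_i(t+T)\,dT\big|\le2R$. The mean of $|v_i(t+T)-v_i(t)|^2$ over $T\in[R,5R]$ is thus at least $1/4$. By (13), $1/4\le C\Delta R/\rho^2$, which gives the second lower bound.

Now fix a policy $P$ and a partition, and let $J(q)$ be the owner of $q$. The territorial cost at time $t$ is $W(g(t))+D(t)/m$, where

$$D(t)=\int_Q\big(L_{J(q)}-\min_jL_j\big)\,dq\ge0 .$$

Let $c_3$ be a small constant. If $\Delta\ge c_3\rho^{4/3}$, the claimed bound holds already. Otherwise, (13) gives $\langle E^\sigma\rangle\le1/2$.

Let $i$ be ordered throughout $[t,t+\sigma]$. By continuity, it has the same leader $j$ throughout. Use its wheel frame at time $t$, in which $x_j=(\ell,0)$. Both vehicles are displaced by $(\sigma,0)+O(\eta\sigma)$ during the interval. Consider the rectangle

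$$\Omega_i=\{(X,Y):\ \sigma/3\le X-\ell/2\le2\sigma/3,\ \ |Y|\le1/10\}.$$

For every point of $\Omega_i$, the nearest vehicle is $j$ at time $t$ and $i$ at time $t+\sigma$, each by a margin of at least $c\sigma$. Since $\rho\ll\sigma$, the same holds for the Dubins distance. Whichever vehicle owns the point therefore loses at least $c\sigma$ at one of the two times.

The rectangles are disjoint for different $i$, because $i$ is the unique nearest vehicle on $\Omega_i$ at time $t+\sigma$. Hence

$$D(t)+D(t+\sigma)\ge c\sigma^2\sum_i\big(1-E_i^\sigma(t)\big).$$

The lower time average of $D/m$ is thus at least $c\sigma^2=c\rho^{4/3}$. The territorial cost is then at least $W_P+c\rho^{4/3}$. ∎

**Remark 6.4:** In a polygon and for small $d_\rho$, fixed territories are optimal up to a boundary-order error $O(m^{-1/2})$ exactly when $d_\rho=O(m^{-3/4})$. Home ranges of one lattice spacing are optimal to that accuracy exactly when $d_\rho=O(m^{-1/2})$. In this sense, the territorial regime ends at a density that tends to zero as the team grows.

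This does not contradict the approximation guarantees of [1], and the gain from flocking is small. Circling in a hexagonal territory has first-order coefficient $\pi/2-2/\pi\approx0.9342$, the mean of $F$, against the optimal $0.9322$. Nearly equal costs come from very different motions.

## VII. CONCLUSIONS

For convex regions of fixed shape and all sufficiently small densities, we solved the Dubins coverage problem in the large-team limit. The optimum is attained by lattice flocks, and every asymptotically optimal team forms them locally. Fixed territories and bounded home ranges both carry strictly positive penalties, whose orders we determined.

We have not computed $\rho_0$, and we do not claim that our range reaches the densities $0.06$–$0.09$ at which the two policies of [1] exchange places. It remains open whether a lattice flock is optimal at every density, and whether the logarithm in $\varepsilon_m$ is needed for curved boundaries.
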